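\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{Limits of Efficient Certification for Deep Random ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of the layer norms bounds the Lipschitz constant of a neural network, but it can overshoot exponentially as the depth grows. Many efficient verifiers have been designed to do better, and worst-case hardness does not say whether they can succeed on typical networks. We settle this question, under a standard lattice assumption, for ReLU residual networks with $L$ independent Gaussian blocks scaled by $L^{-\beta}$. For $1/2\le\beta<1$, the true Lipschitz constant is at most $L^{o(1)}$ and the product bound is $\exp(O(L^{1-\beta}))$. We prove that no polynomial-time algorithm certifies a bound below $\exp(L^{1-\beta-\varepsilon})$, even on the size of the output over the unit ball. Stability can therefore be certified efficiently if and only if $\beta\ge1$. Around a given input, there is an all-or-nothing transition at radius $L^{\beta-1}$. Above this radius the same exponential loss occurs, and below it, for deep enough networks, a spectral algorithm is asymptotically exact. Finally, the global barrier survives any efficient training that moves each weight matrix by a polynomially small amount.
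\end{abstract}

\section{Introduction}

This section presents the certification problem, summarizes our results, and compares them with the literature.

\subsection{Certification of Deep Neural Networks}

Running a network on test inputs shows how it behaves on those inputs only. A certificate is a proved bound that holds on a whole region of the input space. It may bound the Lipschitz constant, the size of the output, or a classification score in a ball. Such bounds are the basis of robustness guarantees \citep{szegedy,weng}. We study them for residual networks \citep[ResNets,][]{he} of the form
\begin{equation}\label{eq:resnet}
h_0=x,\qquad h_k=h_{k-1}+\alpha V_k\,\sigma(W_kh_{k-1}),\quad 1\le k\le L,\qquad F(x)=h_L,
\end{equation}
where $V_k,W_k\in\R^{d\times d}$, $\sigma$ is the coordinatewise ReLU, and $\alpha>0$ is a scaling factor.

The oldest certificate, due to \citet{szegedy}, multiplies bounds for the individual layers:
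\begin{equation}\label{eq:product}
\Lip(F)\le\Pi(F):=\prod_{k=1}^L\big(1+\alpha\|V_k\|\|W_k\|\big).
\end{equation}
When the matrices have norms of order one, $\Pi(F)=\exp(\Theta(L\alpha))$. This bound behaves as if one input could be stretched by all the layers at once. For independent layers that does not happen. Their contributions cancel like the steps of a random walk, and the relevant quantity is $L\alpha^2$ rather than $L\alpha$. With the usual choice $\alpha=1/\sqrt L$, the product bound is thus $\exp(\Theta(\sqrt L))$ for a network that is in fact well behaved.

A large literature looks for better certificates, using linear relaxations \citep{weng,crown}, semidefinite programs \citep{raghunathan,fazlyab}, or polynomial optimization \citep{latorre}. \citet{salman} found experimentally that even the best layerwise convex relaxation leaves a substantial gap, and asked how this barrier could be bypassed. Exact verification is NP-hard \citep{katz}, but the proof uses networks built to encode logical formulas. It leaves the following question open: \emph{can some polynomial-time algorithm avoid the exponential loss of the product bound on typical deep networks?}

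\subsection{Our Contributions}

\textit{Global certification.}
We answer the question in the negative for Gaussian ResNets with $\alpha=L^{-\beta}$, assuming the hardness of continuous learning with errors (CLWE). For $1/2\le\beta<1$ and every $\varepsilon>0$, every polynomial-time certifier returns at least $\exp(L^{1-\beta-\varepsilon})$ with probability tending to one, although $\Lip(F)\le L^{o(1)}$ (Corollary~\ref{cor:global}). Hence the product bound has the optimal exponent among all efficient methods. The proof in Section~\ref{sec:global} builds networks that cannot be efficiently told apart from Gaussian ones, and whose layers all push in the same direction inside a thin secret cone. The dynamics preserves this cone, so a faint bias in each layer compounds into exponential growth.

\medskip\noindent\textit{Local certification.}
Verifiers are often asked only about a small ball around one input. Section~\ref{sec:local} shows that the same exponential loss occurs at every radius above $L^{\beta-1+\varepsilon}$. Conversely, when $\alpha\le1/d$, we give a spectral certifier that is asymptotically exact below $L^{\beta-1-\varepsilon}$ (Corollary~\ref{cor:local}). For $\beta=1/2$, the certifiable radius therefore decays like $1/\sqrt L$, even for decisions whose true radius of robustness is $L^{-o(1)}$.

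\medskip\noindent\textit{Trained networks.}
Section~\ref{sec:training} extends the global lower bound to the output of any efficient training algorithm that moves each matrix by at most $L^{-\delta}$ in operator norm, for some $\delta>0$.

\medskip
All our lower bounds are conditional on CLWE. We claim nothing about networks with normalization layers or networks trained far from their initialization, some of which are certifiable by design.

\subsection{Related Work}

The hardness results for verification that we know of use adversarially chosen weights. They cover exact verification \citep{katz}, approximation of the robust radius \citep{weng}, and Lipschitz constants \citep{virmaux,jordan}, even of convex networks \citep{dewasurendra}. The closest to our question is due to \citet{soltanalian}, who shows that exact verification stays hard when random noise is added to the parameters. The network being perturbed is still a worst-case one. In our setting all the weights are i.i.d., and the lower bound matches the exponent of an algorithm.

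The stability of random ResNets at a fixed input, and the critical role of $\beta=1/2$, were established by \citet{zhang} and \citet{marion}. Our Lemma~\ref{lem:log} uses two techniques of the latter paper: the martingale expansion of the logarithm of the norm, and the forward recursion for derivatives. To make the bound uniform in the input, we count the neurons that are close to switching, as in \citet{allenzhu}. Lipschitz constants of random feedforward networks are estimated by \citet{dirksen}. Results of this kind hold with high probability over the weights, and give no certificate for the particular network that was drawn.

Proving that certification is hard by planting an undetectable counterexample is an established strategy \citep{wang,bandeira}. \citet{goldwasser} use CLWE to hide a backdoor in a layer of random Fourier features, and \citet{bogdanov} hide near-collisions in deep networks. The correlation between a threshold or a ReLU and a periodic function underlies the hardness results for agnostic learning of \citet{tiegel} and \citet{diakonikolas}, and we use the same correlation. What we add is its amplification through depth, by means of an invariant cone and of a drift that reaches this cone from a small ball. Our local algorithm combines the spectral certificate for $2\to4$ norms of \citet{barak} with the classical Rademacher--Menshov dyadic decomposition.

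\section{Global Certification}\label{sec:global}

In this section we compare the true Lipschitz constant of a random ResNet with the best bound that can be certified in polynomial time.

\subsection{Model and Assumptions}

\textit{Model.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Let $v_{k,i}$ be the $i$-th column of $\sqrt d\,V_k$ and $w_{k,i}$ the $i$-th row of $\sqrt d\,W_k$. We call the pair $(v_{k,i},w_{k,i})$ a neuron. The $k$-th residual branch is
\[
f_k(h)=V_k\,\sigma(W_kh)=\frac1d\sum_{i=1}^d v_{k,i}\,\sigma(\ip{w_{k,i}}{h}).
\]
Since $F(0)=0$, the gain of the network satisfies
\[
\Gain(F):=\sup_{\|x\|\le1}\|F(x)\|\le\Lip(F).
\]
For two networks with the same $d$, $L$ and $\alpha$, we let $\rho(F,\tilde F)$ be the largest of the norms $\|\tilde V_k-V_k\|$ and $\|\tilde W_k-W_k\|$, $1\le k\le L$.

\medskip\noindent\textit{Computational setting.}
An algorithm is efficient if it runs in polynomial time. It may be randomized and non-uniform. As is customary for problems with Gaussian inputs, algorithms operate on real numbers.

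\begin{definition}
A \emph{certifier} for a quantity $Q(F)$ is an algorithm that reads the weights and returns a value in $\R\cup\{+\infty\}$. For \emph{every} choice of weights, this value must be at least $Q(F)$, except with a probability over the coins of the algorithm that tends to zero as $d\to\infty$, uniformly in the weights.
\end{definition}

The definition puts no restriction on the method. A certifier for $\Lip$ is also a certifier for $\Gain$, so it is enough to prove lower bounds for the gain. These rest on the following problem of \citet{bruna}.

\begin{definition}
Let $s$ be uniform on the unit sphere of $\R^n$. Given $s$, \emph{CLWE samples} with frequency $\gamma$ are independent pairs $(y,z)$, where $y\sim\mathcal N(0,I_n)$ and $z=\gamma\ip ys+g \bmod 2\pi$ for an independent $g\sim\mathcal N(0,1)$. In \emph{null samples}, $z$ is instead uniform on $[0,2\pi)$ and independent of $y$.
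\end{definition}

\noindent\textit{Assumptions.}
The first assumption describes the random network, and the second is the hardness assumption.
\begin{itemize}
\item[$(A_1)$] The entries of all the $V_k$ and $W_k$ are i.i.d.\ $\mathcal N(0,1/d)$. Moreover, $L=\lceil d^\kappa\rceil$ and $\alpha=L^{-\beta}$ for fixed $\kappa,\beta>0$, and $d\to\infty$.
\item[$(A_2)$] For some frequency with $\sqrt n\le\gamma(n)\le n^{O(1)}$, every algorithm running in time polynomial in $n$ distinguishes CLWE samples from null samples with advantage $o(1)$.
\end{itemize}

Assumption $(A_2)$ is standard. \citet{bruna} prove that, for polynomially bounded $\gamma\ge2\sqrt{2\pi n}$ in our normalization, an efficient distinguisher yields an efficient quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors. \citet{gupte} give a classical reduction from ordinary learning with errors.

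Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute in Propositions~\ref{prop:plant} and~\ref{prop:plantlocal}, and may depend on $\kappa$ elsewhere.

\subsection{Probabilistic Bounds on the Lipschitz Constant}

We first record that random ResNets are stable uniformly in the input. This is the benchmark against which certificates are measured.

\begin{proposition}\label{prop:truth}
Assume $(A_1)$ with $\beta\ge1/2$. With probability $1-o(1)$, all the maps $h_j\mapsto h_k$, $0\le j\le k\le L$, have Lipschitz constant at most
\[
K_L:=\Big(1+\frac1d\Big)\exp\Big(C\sqrt{L\alpha^2\log d}\Big).
\]
\end{proposition}

Thus $K_L\to1$ if $\beta>1/2$, and $K_L=L^{o(1)}$ if $\beta=1/2$. On the other hand, all the weight matrices have norm at most $3$ with probability $1-o(1)$, in which case
\begin{equation}\label{eq:productbound}
\Pi(F)\le\exp(9L\alpha)=\exp(9L^{1-\beta}).
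\end{equation}

\subsection{Computational Bounds on the Certificates}

The next proposition is the core of the paper. It is unconditional and holds at finite width and depth.

\begin{proposition}\label{prop:plant}
There is an absolute constant $\gamma_0$ with the following property. Let $n\le d$, $\gamma\ge\gamma_0$, $\alpha\le\gamma^{-11}$ and $L\ge\gamma^8$. An efficient algorithm turns $Ld$ samples in dimension $n$ into the weights of a network $F$, in such a way that:
\begin{itemize}
\item[$(i)$] for null samples, the weights are exactly i.i.d.\ $\mathcal N(0,1/d)$;
\item[$(ii)$] for CLWE samples with frequency $\gamma$, with probability at least $1-3Le^{-d/2}$, every network $\tilde F$ with $\rho(F,\tilde F)\le\gamma^{-4}$ satisfies
\[
\Gain(\tilde F)\ge\exp\big(cL\alpha/\gamma^2\big).
\]
\end{itemize}
\end{proposition}

A certifier must return a huge value in case $(ii)$. If it is efficient, it cannot behave differently in case $(i)$. Taking $n$ to be a small power of $d$ gives our main result.

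\begin{corollary}\label{cor:global}
Assume $(A_1)$ and $(A_2)$. Let $\varepsilon>0$, and let $\mathcal A$ be any efficient certifier for $\Gain$ or for $\Lip$. The following holds with probability $1-o(1)$.
\begin{itemize}
\item[$(i)$] If $\beta\ge1$, then $\Lip(F)\le\Pi(F)\le e^9$.
\item[$(ii)$] If $1/2<\beta<1$, then $\Lip(F)\le1+o(1)$, but $\mathcal A(F)\ge\exp(L^{1-\beta-\varepsilon})$.
\item[$(iii)$] If $\beta=1/2$, then $\Lip(F)\le L^{o(1)}$, but $\mathcal A(F)\ge\exp(L^{1/2-\varepsilon})$.
\end{itemize}
The bound $\mathcal A(F)\ge\exp(L^{1-\beta-\varepsilon})$ also holds for $0<\beta<1/2$.
\end{corollary}

In view of \eqref{eq:productbound}, the exponent $1-\beta$ is exact. In case $(ii)$ the network is asymptotically nonexpansive, and yet no efficient algorithm can rule out that some unit input produces an output of size $\exp(L^{1-\beta-\varepsilon})$. The scaling needed for certifiable stability is $\alpha=1/L$, not $\alpha=1/\sqrt L$.

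\begin{remark}\label{rem:subexp}
The lower bounds hold for all $\ell_p$ norms, since these differ by factors polynomial in $L$. They also sharpen under a stronger assumption. If $(A_2)$ holds against time $\exp(n^a)$ for some $a\in(0,1)$, one can take $n=\lceil(\log d)^{2/a}\rceil$. Then $\gamma$ is polylogarithmic, and the lower bound becomes $\exp(L\alpha/(\log d)^{O(1)})$.
\end{remark}

Let us outline the proof of Proposition~\ref{prop:plant}. The CLWE secret defines a unit vector $u\in\R^d$. We start from Gaussian neurons $(v,w)$ and flip the sign of each $v$ with a bias proportional to $\sin(\ip vu+\omega\ip wu)$, where $\omega\approx\gamma$. One sample provides this phase although $u$ is unknown, and a null sample makes the flip fair. After the flips,
\[
\E f_k(h)=G(h)\,u,\qquad\text{where } G(h)\ge c\|h\|/\omega^2 \text{ if the angle between $h$ and $u$ is } O(1/\omega).
\]
The factor $\omega^{-2}$ comes from the kink of the ReLU. Away from the line $\R u$, the drift is exponentially small in $\omega^2$. Since the drift points along the axis of the cone in which it acts, a state that enters this cone stays there. It then grows by a factor $1+c\alpha/\omega^2$ per layer, while the noise averages out over blocks of layers.

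\section{Certification in the Local Setting}\label{sec:local}

Fix two unit vectors, an input $x_0$ and a readout $b$, independent of the weights. Local verification asks for an upper bound on
\[
U_r(F)=\sup_{\|x-x_0\|\le r}\ip b{F(x)}.
\]
The decision $\ip b{F(x_0)}<0$ is robust at radius $r$ exactly when $U_r(F)<0$. We show that the critical radius for this problem is $1/(L\alpha)$.

\subsection{Hardness Above the Critical Radius}

\begin{proposition}\label{prop:plantlocal}
There is an absolute constant $\gamma_0$ with the following property. Let $n\le d-2$, $\gamma\ge\max(\gamma_0,\log L)$, $L\alpha^2\le1$ and $L\alpha\ge(2\gamma)^{11}$. Given $x_0$ and $b$, an efficient algorithm turns $Ld$ samples in dimension $n$ into the weights of a network $F$, in such a way that:
\begin{itemize}
\item[$(i)$] for null samples, the weights are exactly i.i.d.\ $\mathcal N(0,1/d)$;
\item[$(ii)$] for CLWE samples with frequency $\gamma$, with probability at least $1-C/\gamma-3Le^{-d/2}$,
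\[
U_r(F)\ge\exp\big(cL\alpha/\gamma^2\big)\qquad\text{for all } r\ge(2\gamma)^8/(L\alpha).
\]
\end{itemize}
\end{proposition}

Here the ball around $x_0$ is far from the secret cone, and the first layers are used to travel from one to the other. The reduction can compute the trajectory of $x_0$ while it builds the network, so it can plant a drift that follows this trajectory. At a small distance $a$ from it in the direction $u$, the drift is at least $a^2/\gamma^{O(1)}$. The equation $\dot a=a^2$ started at $r$ blows up in time $1/r$, and the total time available is $L\alpha$. This explains the critical radius.

\subsection{Exactness Below the Critical Radius}

\begin{proposition}\label{prop:cert}
There is a deterministic efficient certifier $\mathcal A_0$ for $U_r$ with the following property. Assume $(A_1)$ with $\beta\ge1/2$ and $\alpha\le1/d$. Let $r\in(0,1]$ be such that
\[
\epsilon_r:=\log^2(d/r)\sqrt{L\alpha r+\alpha}\longrightarrow0.
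\]
Then, with probability $1-o(1)$, one has $0\le\mathcal A_0(F)-U_r(F)\le C\epsilon_r\,r$.
\end{proposition}

The algorithm linearizes the network along the trajectory of $x_0$, and controls the remainders of all the layers together through two eigenvalue computations. The two propositions combine into an all-or-nothing transition.

\begin{corollary}\label{cor:local}
Assume $(A_1)$ with $1/2\le\beta<1$, and let $r=L^{-\theta}$ with $\theta\ge0$. The following holds with probability $1-o(1)$.
\begin{itemize}
\item[$(i)$] If $\theta>1-\beta$ and $\kappa\beta\ge1$, then $\mathcal A_0(F)=U_r(F)+o(r)$.
\item[$(ii)$] If $\theta<1-\beta$ and $(A_2)$ holds, then any given efficient certifier for $U_r$ returns at least $\exp(L^{1-\beta-\varepsilon})$, for any fixed $\varepsilon>0$.
\end{itemize}
\end{corollary}

The network itself undergoes no such transition, since $U_r(F)\le\ip b{F(x_0)}+K_Lr$ for all $r$. For example, take $b=-x_0$. A direct computation gives $\E(\ip{x_0}{F(x_0)}-1)^2=((1+\alpha^2/2)^L-1)/d\le1/d$. With probability $1-o(1)$, the decision is therefore robust at radius $1/(2K_L)=L^{-o(1)}$, but this cannot be efficiently certified beyond radius $L^{\beta-1+\varepsilon}$. Under the stronger assumption of Remark~\ref{rem:subexp}, the two propositions locate the transition up to polylogarithmic factors. When $\kappa\beta<1$, statement $(ii)$ still applies, but we do not know whether its radius is optimal.

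\section{Certification After Training}\label{sec:training}

Statement $(ii)$ of Proposition~\ref{prop:plant} holds for all small perturbations of the weights at once. It therefore applies to training, without any analysis of the optimizer. A training algorithm is here any efficient map from the initial weights to new weights. It may use any data set of polynomial size that is independent of the initialization.

\begin{proposition}\label{prop:training}
Assume $(A_1)$ and $(A_2)$ with $1/2\le\beta<1$. Let $0<\delta\le1-\beta$ and $\varepsilon>0$. Suppose that a training algorithm turns $F$ into $\tilde F$, and that $\rho(F,\tilde F)\le L^{-\delta}$ with probability $1-o(1)$. Then, for any efficient certifier $\mathcal A$ for $\Gain$, with probability $1-o(1)$,
\[
\Gain(\tilde F)\le\exp\big(L^{1-\beta-\delta+o(1)}\big)\qquad\text{and}\qquad\mathcal A(\tilde F)\ge\exp\big(L^{1-\beta-\varepsilon}\big).
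\]
\end{proposition}

For $\delta=1-\beta$, each layer may change by an amount of order $1/L$, so that the changes can add up to order one. This is the scale of the updates in the feature-learning parametrization of \citet{yang}. The true gain is then at most $\exp(L^{o(1)})$, and the certified one is as large as before. This remains so if the training objective is designed to help the certifier.

\appendix
\section{Proofs}

Throughout the proofs, $\tau=L\alpha^2$, $g$ denotes a standard Gaussian variable, and $\mathcal E$ is the event that all the $V_k$ and $W_k$ have norm at most $3$. Nets are subsets of the unit sphere of $\R^d$. The standard facts $(C_1)$--$(C_5)$ are stated in Appendix~\ref{app:tools}. For Gaussian weights, $(C_1)$ gives $\Prob(\mathcal E^c)\le2Le^{-d/2}$.

\subsection{Proof of Proposition \ref{prop:truth}}

Call a sequence $(q_k)$ \emph{admissible} if $q_0\ne0$ is deterministic and
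\[
q_k=(I+\alpha V_kD_kW_k)\,q_{k-1},
\]
where $D_k$ is a diagonal matrix with entries in $[0,1]$ that is a function of $W_1,\dots,W_L$ and $V_1,\dots,V_{k-1}$. For $x\ne x'$, the sequence $h_k(x)-h_k(x')$ is admissible, with difference quotients of $\sigma$ as the entries of $D_k$.

\begin{lemma}\label{lem:log}
Assume $(A_1)$ with $\tau\le1$ and $d$ large, and let $A\ge1$. Consider at most $e^{Ad}$ admissible sequences. On $\mathcal E$, outside an event of probability at most $2e^{-Ad}$, they all satisfy
\[
\max_k\Big|\log\frac{\|q_k\|}{\|q_0\|}\Big|\le C\sqrt{A\tau}.
\]
\end{lemma}

\begin{proof}
Condition on matrices $W_1,\dots,W_L$ of norm at most $3$. Let $\hat q=q_{k-1}/\|q_{k-1}\|$, with $\hat q=0$ if $q_{k-1}=0$, and let $Z_k=\ip{\hat q}{V_kD_kW_k\hat q}$. Given $V_1,\dots,V_{k-1}$, the variable $Z_k$ is a centered Gaussian with variance at most $9/d$. On $\mathcal E$,
\[
\frac{\|q_k\|^2}{\|q_{k-1}\|^2}=1+2\alpha Z_k+\alpha^2\|V_kD_kW_k\hat q\|^2,
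\]
where $|Z_k|$ and the last norm are at most $9$. Since $\alpha$ is small, $\log(\|q_k\|/\|q_0\|)$ differs from $\alpha\sum_{j\le k}Z_j$ by at most $C\tau\le C\sqrt{A\tau}$. By $(C_4)$, the maximum of $|\alpha\sum_{j\le k}Z_j|$ exceeds $6\sqrt{A\tau}$ with probability at most $2e^{-2Ad}$. A union bound concludes.
\end{proof}

We prove the proposition for $j=0$, on $\mathcal E$ and outside an event of probability $O(e^{-d})$. The same proof applies to the layers after any $j$, and a union bound over $j$ gives the result. Let $\eta=(Ld)^{-8}$. For $i\ge1$, let $\mathcal N_i$ be an $\eta^i$-net with at most $(3/\eta^i)^d$ points.

\medskip\noindent\textit{Step 1: a modulus of continuity.}
For each $i$, apply Lemma~\ref{lem:log} with $A=Ci\log d$ to the pairs of distinct points in $\mathcal N_i\times\mathcal N_{i+1}$. For large $d$, the distance within each such pair is multiplied by at most $\exp(C\sqrt{i\log d})\le\eta^{-i/2}$, at all depths. Let $x$ be a unit vector and $\bar x$ a nearest point of $\mathcal N_1$. Chaining along the nearest points of the successive nets, we obtain
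\begin{equation}\label{eq:modulus}
\max_k\|h_k(x)-h_k(\bar x)\|\le\sum_{i\ge1}2\eta^{i/2}\le3\sqrt\eta.
\end{equation}
The lemma applied to the pairs $(\bar x,0)$ also gives $\|h_k(\bar x)\|\ge1/d$ for all $\bar x\in\mathcal N_1$ and all $k$.

\medskip\noindent\textit{Step 2: few neurons can switch.}
Say that the neuron $(k,i)$ is ambiguous at $\bar x$ if
\[
|\ip{w_{k,i}}{h_{k-1}(\bar x)}|\le(Ld)^{-2}\|h_{k-1}(\bar x)\|.
\]
Almost surely $h_{k-1}(\bar x)\ne0$. Given the earlier layers, these $d$ events are independent and have a fixed probability, at most $(Ld)^{-2}$. The number of ambiguous neurons is therefore binomial, and it reaches $10d$ with probability at most $(Ld)^{-10d}$. Since $|\mathcal N_1|\le(Ld)^{9d}$, we may assume that it is below $10d$ for every $\bar x\in\mathcal N_1$.

On $\mathcal E$ we have $\|w_{k,i}\|\le3\sqrt d$. By \eqref{eq:modulus}, the preactivations $\ip{w_{k,i}}{h_{k-1}}$ at $x$ and at $\bar x$ differ by at most $9\sqrt{d\eta}<(Ld)^{-2}/d$. Hence only ambiguous neurons can be active at one of the two points and inactive at the other.

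\medskip\noindent\textit{Step 3: enumeration of the patterns.}
For $\bar x\in\mathcal N_1$ and a word in $\{0,1\}^{10d}$, define matrices $D_k$ by scanning the neurons layer by layer. An unambiguous neuron receives its activation state at $\bar x$. An ambiguous one receives the next unread letter of the word, or $0$ if none is left. Together with a starting point $q_0\in\mathcal N_1$, this defines an admissible sequence, and there are at most $\exp(Cd\log d)$ of them. By Lemma~\ref{lem:log} and $(C_2)$, all the corresponding products
\[
(I+\alpha V_kD_kW_k)\cdots(I+\alpha V_1D_1W_1)
\]
have norm at most $(1-\eta)^{-1}\exp(C\sqrt{\tau\log d})\le K_L$. By Step~2 and positive homogeneity, the activation pattern of every $x\ne0$ is among those enumerated. The map $x\mapsto h_k(x)$ is continuous and piecewise linear, and each piece is one of these products. It is thus $K_L$-Lipschitz. \qed

\subsection{Proof of Proposition \ref{prop:plant}}

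For a unit vector $u$ and $\xi\in\R^d$, we define a law $\mathcal T(u,\xi)$ on neurons. Draw independent $v^\circ,w\sim\mathcal N(0,I_d)$, then a sign $S\in\{-1,1\}$ with
\[
\E(S\mid v^\circ,w)=-e^{-1/2}\sin\big(\ip{v^\circ}u+\ip w\xi\big),
\]
and return $(v,w)=(Sv^\circ,w)$. Flipping the signs of columns does not change the norm of a matrix. For a layer of independent neurons of this kind, the pair $(\|V_k\|,\|W_k\|)$ therefore has the same law as for Gaussian weights.

The proof uses three lemmas. The first computes the mean of a neuron.

\begin{lemma}\label{lem:mean}
If $(v,w)\sim\mathcal T(u,\xi)$ and $h\ne0$, then $\E\big(v\,\sigma(\ip wh)\big)=G_\xi(h)\,u$ for a scalar $G_\xi(h)$. There is an absolute constant $t_0$ such that:
\begin{itemize}
\item[$(a)$] if $\dist(\xi,\R h)\le4$ and $\|\xi\|\ge t_0+4$, then $G_\xi(h)\ge c\|h\|/\|\xi\|^2$;
\item[$(b)$] $G_\xi(h)\ge-C\|h\|\exp(-\|\xi\|^2/2)$;
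\item[$(c)$] $|G_\xi(h)|\le\|h\|\exp(-\dist(\xi,\R h)^2/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E(v^\circ\cos\ip{v^\circ}u)=0$ and $\E(v^\circ\sin\ip{v^\circ}u)=e^{-1/2}u$. Expanding the sine, and using $\sigma(t)=(t+|t|)/2$ and the symmetry of $w$, we get
\[
\E\big(v\,\sigma(\ip wh)\big)=-\frac u{2e}\,\E\big(|\ip wh|\cos\ip w\xi\big).
\]
Let $t=\ip\xi h/\|h\|$ and $\psi(t)=-\E(|g|\cos(tg))$. The components of $w$ along $h$ and orthogonal to $h$ are independent, so
\[
G_\xi(h)=\frac{\|h\|}{2e}\,\psi(t)\exp\big(-\dist(\xi,\R h)^2/2\big),\qquad t^2+\dist(\xi,\R h)^2=\|\xi\|^2.
\]
As $|\psi|\le1$, this proves $(c)$. Let $\varphi(x)=\sqrt{2/\pi}\,xe^{-x^2/2}$. Two integrations by parts give
\[
t^2\psi(t)=-t^2\int_0^\infty\varphi(x)\cos(tx)\,dx=\sqrt{2/\pi}+\int_0^\infty\varphi''(x)\cos(tx)\,dx.
\]
The last integral tends to zero by the Riemann--Lebesgue lemma. Hence $\psi(t)\ge1/(2t^2)$ for $|t|\ge t_0$, with $t_0$ absolute, and $(a)$ follows. Finally, $G_\xi(h)$ can be negative only if $|t|<t_0$. In that case $\dist(\xi,\R h)^2\ge\|\xi\|^2-t_0^2$, which gives $(b)$.
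\end{proof}

The second lemma produces such neurons without knowing $u$. Let $B\in\R^{d\times n}$ have orthonormal columns, and let $u_0$ be orthogonal to its range, with $\|u_0\|<1$. For $\gamma>1$ and a secret $s$, set
\begin{equation}\label{eq:u}
\vartheta=\sqrt{1-\|u_0\|^2},\qquad u=u_0+\vartheta Bs,\qquad\Omega=\gamma/\vartheta,\qquad\omega=\sqrt{\Omega^2-1}.
\end{equation}

\begin{lemma}\label{lem:sample}
An efficient algorithm, given $B$, $u_0$, $\gamma$, a vector $\zeta\in\R^d$ and one fresh sample, returns a neuron with the following law. For a null sample, it is a pair of independent $\mathcal N(0,I_d)$ vectors. For a CLWE sample with secret $s$, it is $\mathcal T(u,\omega u+\zeta)$.
\end{lemma}

\begin{proof}
Let $(y,z)$ be the sample. Add to $By$ an independent standard Gaussian vector of the orthogonal complement of the range of $B$, and call the result $X$. Draw an independent $X'\sim\mathcal N(0,I_d)$, and set
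\[
v^\circ=\frac{X+\omega X'}\Omega,\qquad w=\frac{\omega X-X'}\Omega,\qquad\phi=z+\Omega\ip X{u_0}+\ip w\zeta.
\]
Draw a sign $S$ with conditional mean $-\sin\phi$, and return $(Sv^\circ,w)$. The vectors $v^\circ$ and $w$ are independent standard Gaussians, and $v^\circ+\omega w=\Omega X$.

For a null sample, $\phi$ is uniform modulo $2\pi$ given $(v^\circ,w)$, so $S$ is a fair sign independent of $(v^\circ,w)$. For a CLWE sample, $\gamma\ip ys=\Omega\ip X{\vartheta Bs}$. Hence, modulo $2\pi$,
\[
\phi=\Omega\ip Xu+\ip w\zeta+g=\ip{v^\circ}u+\ip w{\omega u+\zeta}+g.
\]
Averaging over $g$ multiplies the sine by $e^{-1/2}$, as required.
\end{proof}

In the null case the law does not depend on $\zeta$. Successive neurons are thus i.i.d.\ Gaussian even if each $\zeta$ is random and depends on the earlier neurons.

The third lemma shows that the drift compounds. Let $h^\perp=h-\ip hu u$, and define the cone
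\[
\mathcal C=\big\{h\ne0:\ \|h^\perp\|\le(4/\omega)\ip hu\big\}.
\]

\begin{lemma}\label{lem:cone}
Let $\omega$ be larger than an absolute constant, $\alpha\le\omega^{-11}$ and $L\ge\omega^8$. Let the neurons of $F$ be i.i.d.\ with law $\mathcal T(u,\omega u)$. With probability at least $1-3Le^{-d/2}$, for all $\tilde F$ with $\rho(F,\tilde F)\le\omega^{-4}$ and all $x\in\mathcal C$,
\[
\tilde F(x)\in\mathcal C\qquad\text{and}\qquad\ip{\tilde F(x)}u\ge\exp(cL\alpha/\omega^2)\ip xu.
\]
\end{lemma}

\begin{proof}
Write $G=G_{\omega u}$ and $\eta=\omega^{-13/4}$. Split the layers into consecutive blocks, each of length between $\lceil\omega^7\rceil$ and $2\lceil\omega^7\rceil$. For a block $I$, let $\bar f_I=|I|^{-1}\sum_{k\in I}f_k$.

For unit vectors $q$ and $h$, the variable $\ip q{\bar f_I(h)}$ is an average of $|I|d$ i.i.d.\ terms. Each has mean $G(h)\ip qu$ and is bounded in absolute value by $|\ip q{v^\circ}||\ip wh|$. By $(C_3)$, a deviation larger than $\eta$ has probability at most $2\exp(-cd\sqrt\omega)$. We take a union bound over $q$ in a $1/2$-net and $h$ in an $\eta$-net, that is, over at most $(18/\eta)^d$ pairs. For large $\omega$, the failure probability is at most $e^{-d}$ per block.

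On $\mathcal E$, the map $\bar f_I$ is $9$-Lipschitz. The map $h\mapsto G(h)u$ is $1$-Lipschitz, by the Cauchy--Schwarz inequality. Both are positively homogeneous. So, with probability at least $1-3Le^{-d/2}$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:uniform}
\|\bar f_I(h)-G(h)u\|\le12\eta\|h\|\qquad\text{for all blocks $I$ and all } h\ne0.
\end{equation}

The rest of the argument is deterministic. The perturbed branches $\tilde f_k$ are $16$-Lipschitz, vanish at $0$, and satisfy $\|\tilde f_k(h)-f_k(h)\|\le7\omega^{-4}\|h\|$. Suppose that the state of $\tilde F$ is $h\in\mathcal C$ at the start of a block $I$, and let $t=\alpha|I|\le4\omega^{-4}$. Within the block, the state stays at distance at most $(e^{16t}-1)\|h\|\le32t\|h\|$ from $h$. By \eqref{eq:uniform}, the state at the end of the block is
\[
h'=h+t\big(G(h)u+R\big),\qquad\|R\|\le(12\eta+7\omega^{-4}+512t)\|h\|\le C\omega^{-13/4}\|h\|.
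\]
Since $h\in\mathcal C$, we have $\dist(\omega u,\R h)\le4$. Lemma~\ref{lem:mean}$(a)$ gives $G(h)\ge2c_0\|h\|/\omega^2$ for an absolute $c_0>0$. For large $\omega$ we also have $\|R\|\le c_0\|h\|/\omega^3$. Therefore
\[
\ip{h'}u\ge\ip hu+\frac{c_0t}{\omega^2}\|h\|\qquad\text{and}\qquad\|h'^\perp\|\le\|h^\perp\|+\frac{c_0t}{\omega^3}\|h\|.
\]
It follows that $h'\in\mathcal C$ and $\ip{h'}u\ge\exp(c_0t/(2\omega^2))\ip hu$. The values of $t$ over all the blocks add up to $L\alpha$, which concludes the proof.
\end{proof}

To prove Proposition~\ref{prop:plant}, generate every neuron by Lemma~\ref{lem:sample}, with any $B$, with $u_0=0$ and with $\zeta=0$. This gives $(i)$. For $(ii)$, condition on the secret. Since $\omega=\sqrt{\gamma^2-1}\le\gamma$, Lemma~\ref{lem:cone} applies, and we take $x=u$. \qed

\subsection{Proof of Corollary \ref{cor:global}}\label{app:corglobal}

The upper bounds follow from Proposition~\ref{prop:truth} and \eqref{eq:productbound}. For the lower bound, let $0<\beta<1$ and $\varepsilon'=\min(\varepsilon,\beta,1-\beta)/20$. Take $n=\lceil d^a\rceil$, with $a\in(0,1)$ so small that $\gamma=\gamma(n)\le L^{\varepsilon'}$ for large $d$. The hypotheses of Proposition~\ref{prop:plant} then hold for large $d$, and $cL\alpha/\gamma^2\ge L^{1-\beta-\varepsilon}$.

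Consider the test that builds $F$ from its samples and accepts if $\mathcal A(F)<\exp(L^{1-\beta-\varepsilon})$. It runs in time polynomial in $n$. For CLWE samples, it accepts with probability $o(1)$, by Proposition~\ref{prop:plant}$(ii)$ and the definition of a certifier. By $(A_2)$, it also accepts with probability $o(1)$ for null samples, and in that case $F$ has the law given in $(A_1)$. \qed

\subsection{Proof of Proposition \ref{prop:plantlocal}}

\textit{Step 1: the construction.}
In \eqref{eq:u}, take $u_0=b/2$ and a matrix $B$ whose range is orthogonal to $x_0$ and $b$. Then
\[
\ip ub=1/2,\qquad|\ip u{x_0}|\le1/2,\qquad\gamma\le\omega\le2\gamma.
\]
The hypotheses give $\alpha\le1/(L\alpha)\le\omega^{-11}$ and $\omega^{22}\le L\le e^\omega$. Set
\[
r_0=\frac{\omega^8}{L\alpha}\in[1/L,1],\qquad m=\lceil L/\omega^3\rceil,\qquad\ell=\log(1+3/r_0)\le\log L\le\omega.
\]
We generate the layers in order by Lemma~\ref{lem:sample}, and compute $p_k=h_k(x_0)$ along the way. For each neuron of a layer $k\le m$, we draw an independent $\lambda$ with density $1/(\ell(1+\lambda))$ on $[0,3/r_0]$, and use $\zeta=\omega\lambda p_{k-1}$. For $k>m$ we use $\zeta=0$. Statement $(i)$ follows from Lemma~\ref{lem:sample}.

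From now on the samples are CLWE samples and the secret is fixed. Given the earlier layers and $\lambda$, a neuron of a layer $k\le m$ has law $\mathcal T(u,\xi)$ with $\xi=\omega(u+\lambda p_{k-1})$. Let $(h_k)$ be the trajectory of $x^\star=x_0+r_0u$. By Lemma~\ref{lem:mean}, for $k\le m$ we have the Doob decompositions
\[
h_k-p_k=a_ku+M_k,\qquad a_k=r_0+\alpha\sum_{j\le k}\Gamma_j,\qquad p_k=x_0+\alpha\sum_{j\le k}\Gamma_j'\,u+M_k',
\]
where $\Gamma'_k=\E_\lambda G_\xi(p_{k-1})$, $\Gamma_k=\E_\lambda G_\xi(h_{k-1})-\Gamma'_k$, and $G_\xi(0)=0$. The processes $M$ and $M'$ are martingales started at $0$. Since $f_k$ is $\|V_k\|\|W_k\|$-Lipschitz, $(C_1)$ shows that their $k$-th increments have conditional second moments at most $C\alpha^2\|h_{k-1}-p_{k-1}\|^2$ and $C\alpha^2\|p_{k-1}\|^2$, respectively. Call an index $k$ \emph{good} if
\[
a_k\ge r_0,\qquad\|M_k\|\le a_k/\omega,\qquad\|p_k-x_0\|\le1/10.
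\]

\medskip\noindent\textit{Step 2: the drift.}
We claim that, if $k\le m$ and $k-1$ is good, then
\begin{equation}\label{eq:drift}
|\Gamma_k'|\le2e^{-\omega^2/4}\qquad\text{and}\qquad\Gamma_k\ge\frac{c_1}{\omega^4}\,\frac{a_{k-1}^2}{1+a_{k-1}},
\end{equation}
for an absolute $c_1\in(0,1)$. Drop the index $k-1$, so that $h=p+au+M$. We have $0.9\le\|p\|\le1.1$ and $|\ip pu|\le0.6\le\frac23\|p\|$. Hence, for every $\lambda$ and for large $\omega$,
\[
\|\xi\|^2\ge\dist(\xi,\R p)^2=\omega^2\dist(u,\R p)^2\ge\omega^2/2,\qquad\frac{1+a}4\le\|h\|\le2(1+a).
\]
Lemma~\ref{lem:mean}$(c)$ gives the bound on $\Gamma'_k$. Lemma~\ref{lem:mean}$(b)$ gives $G_\xi(h)\ge-C(1+a)e^{-\omega^2/4}$ for every $\lambda$.

Now suppose that $\lambda$ lies in the window $0\le\lambda-1/a\le(1+1/a)/\omega$. This window is contained in $[0,3/r_0]$ and has probability $\log(1+1/\omega)/\ell\ge1/(2\omega^2)$. We have the two identities
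\[
\frac\xi\omega-\frac ha=\Big(\lambda-\frac1a\Big)p-\frac Ma,\qquad\frac\xi\omega-\lambda h=(1-\lambda a)u-\lambda M.
\]
The first vector has norm at most $4/\omega$ if $a\ge1$, and the second one if $a\le1$. In both cases $\dist(\xi,\R h)\le4$. Since $\|\xi\|\le C\omega(1+1/a)$, Lemma~\ref{lem:mean}$(a)$ gives $G_\xi(h)\ge ca^2/(\omega^2(1+a))$ in the window. Altogether,
\[
\Gamma_k\ge\frac c{\omega^4}\,\frac{a^2}{1+a}-C(1+a)e^{-\omega^2/4}.
\]
As $(1+a)^2/a^2\le4/r_0^2\le4e^{2\omega}$, the second term is at most half of the first for large $\omega$. This proves \eqref{eq:drift}.

\medskip\noindent\textit{Step 3: the noise.}
The index $0$ is good. Let $T$ be the first index in $\{1,\dots,m\}$ that is not good, with $T=m+1$ if there is none. By \eqref{eq:drift}, the sequence $(a_k)$ increases up to time $m\wedge T$. Consider the martingale
\[
N_k=\sum_{j\le k\wedge T}\frac{M_j-M_{j-1}}{a_{j-1}},\qquad k\le m.
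\]
For $j\le T$ we have $\|h_{j-1}-p_{j-1}\|\le2a_{j-1}$ and $\|p_{j-1}\|\le2$. So $\E\|N_m\|^2$ and $\E\|M'_{m\wedge T}\|^2$ are at most $C\alpha^2m\le C/\omega^3$, where we used $L\alpha^2\le1$. By Doob's inequality, with probability at least $1-C/\omega$,
\[
\max_{k\le m}\|N_k\|\le\frac1{2\omega}\qquad\text{and}\qquad\max_{k\le m\wedge T}\|M'_k\|\le\frac1{20}.
\]
On this event, for $1\le k\le m\wedge T$, summation by parts gives
\[
\|M_k\|=\Big\|a_{k-1}N_k-\sum_{j=1}^{k-1}(a_j-a_{j-1})N_j\Big\|\le\frac{a_{k-1}}\omega\le\frac{a_k}\omega.
\]
Moreover, $\|p_k-x_0\|\le1/20+2L\alpha e^{-\omega^2/4}\le1/10$. Thus the index $m\wedge T$ is good, which forces $T=m+1$.

\medskip\noindent\textit{Step 4: arrival in the cone.}
The function $\Phi(a)=\log a-1/a$ is increasing and concave, with $\Phi'(2a)\ge(1+a)/(4a^2)$. By \eqref{eq:drift}, each of the first $m$ layers increases $a$ by at least $c_1\alpha\omega^{-4}a^2/(1+a)$, a quantity smaller than $a$. It therefore increases $\Phi(a)$ by at least $c_1\alpha/(4\omega^4)$. Hence
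\[
\log a_m\ge\Phi(a_m)\ge\Phi(r_0)+\frac{c_1L\alpha}{4\omega^7}\ge\frac{c_1\omega/4-2}{r_0},
\]
and $a_m\ge2\omega$ for large $\omega$. It follows that $\|h_m-a_mu\|\le1.1+a_m/\omega\le2a_m/\omega$. Thus $\ip{h_m}u\ge a_m/2\ge1$ and $h_m\in\mathcal C$.

Finally, apply Lemma~\ref{lem:cone} to the last $L-m\ge L/2$ layers. Outside a further event of probability $3Le^{-d/2}$, we get $F(x^\star)\in\mathcal C$ and
\[
\ip b{F(x^\star)}\ge\Big(\frac12-\frac4\omega\Big)\ip{F(x^\star)}u\ge\frac14\exp(cL\alpha/\omega^2).
\]
Since $L\alpha/\omega^2\ge\omega^9$, the factor $1/4$ can be absorbed in $c$. As $\|x^\star-x_0\|=r_0\le(2\gamma)^8/(L\alpha)$, this proves $(ii)$. \qed

\subsection{Proof of Proposition \ref{prop:cert}}

\textit{Step 1: the algorithm.}
Let $p_k=h_k(x_0)$, and let $D_k$ be the diagonal matrix with entries $\mathbf 1\{\ip{w_{k,i}}{p_{k-1}}>0\}$. Set $J_0=I$, $J_k=(I+\alpha V_kD_kW_k)J_{k-1}$ and $K=\max_k\|J_k\|\ge1$. If some $J_k$ is singular, return $+\infty$. Otherwise, for each neuron $\nu=(k,i)$, define
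\[
t_\nu=|\ip{w_\nu}{p_{k-1}}|,\qquad\mu_\nu=\frac1{t_\nu+r},\qquad\bar v_\nu=J_k^{-1}v_\nu,\qquad\bar w_\nu=J_{k-1}^\top w_\nu,
\]
and $Z_\nu=\vect(\bar w_\nu\bar w_\nu^\top-J_{k-1}^\top J_{k-1})\in\R^{d^2}$. Compute the nonnegative numbers $P_2$, $P_4$ and $\chi$ given by
\[
P_2^2=\Big\|\sum_\nu\mu_\nu\bar v_\nu\bar v_\nu^\top\Big\|,\qquad
P_4^4=2\Big\|\sum_\nu\mu_\nu Z_\nu Z_\nu^\top\Big\|+2K^4\sum_\nu\mu_\nu,\qquad
\chi=\frac{\alpha r}d\lceil\log_2(2L)\rceil P_2P_4^2.
\]
If $\chi>1/4$, return $+\infty$. Otherwise return $\ip b{F(x_0)}+r\|J_L^\top b\|+4K\chi r$.

\medskip\noindent\textit{Step 2: validity for all weights.}
Suppose that $\chi\le1/4$. We show that
\begin{equation}\label{eq:linear}
\|F(x)-F(x_0)-J_L(x-x_0)\|\le4K\chi r\qquad\text{whenever }\|x-x_0\|\le r.
\end{equation}
This implies $0\le\mathcal A_0(F)-U_r(F)\le8K\chi r$.

For a family $y=(y_\nu)$ of real numbers and $j\in\{2,4\}$, write $\|y\|_{\mu,j}=(\sum_\nu\mu_\nu|y_\nu|^j)^{1/j}$. For $q\in\R^d$, we have $\ip{\bar w_\nu}q^2=\ip{Z_\nu}{\vect(qq^\top)}+\|J_{k-1}q\|^2$. This identity and the Cauchy--Schwarz inequality give
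\begin{equation}\label{eq:norms}
\big\|(\ip{\bar w_\nu}q)_\nu\big\|_{\mu,4}\le P_4\|q\|,\qquad\|\mathbf 1\|_{\mu,4}\le P_4,\qquad\Big\|\sum_\nu\mu_\nu y_\nu\bar v_\nu\Big\|\le P_2\|y\|_{\mu,2}.
\end{equation}

Fix $x$ in the ball. Let $q_k=J_k^{-1}(h_k(x)-p_k)$, and let $y_\nu=\ip{\bar w_\nu}{q_{k-1}}$ be the change in the preactivation of the neuron $\nu=(k,i)$. The error made by linearizing this neuron is
\[
R_\nu=\sigma(\ip{w_\nu}{p_{k-1}}+y_\nu)-\sigma(\ip{w_\nu}{p_{k-1}})-(D_k)_{ii}\,y_\nu.
\]
It satisfies $0\le R_\nu\le(|y_\nu|-t_\nu)_+\le\mu_\nu(|y_\nu|+r)^2/4$, because $(a-a')_+\le a^2/(4a')$ for $a,a'>0$. Write $R_\nu=\mu_\nu\phi_\nu$ and $Y=\|y\|_{\mu,4}/(P_4r)$. Then
\begin{equation}\label{eq:phi}
q_k=q_0+\frac\alpha d\sum_{j\le k}\sum_{i=1}^d\mu_{j,i}\,\phi_{j,i}\,\bar v_{j,i},\qquad\|\phi\|_{\mu,2}\le\frac14P_4^2r^2(Y+1)^2.
\end{equation}

Thus $y_\nu-\ip{\bar w_\nu}{q_0}$ is a sum of contributions of the layers $j<k$. For each pair $j<k$, there is exactly one dyadic interval that has $j$ in its left half and $k$ in its right half. By \eqref{eq:norms}, the contribution of a left half $I$ to the neurons of the corresponding right half has $\|\cdot\|_{\mu,4}$-norm at most $(\alpha/d)P_4P_2\|\phi\mathbf 1_I\|_{\mu,2}$. Dyadic intervals of a given length are disjoint, and $\sum_I\|\phi\mathbf 1_I\|_{\mu,2}^4\le\|\phi\|_{\mu,2}^4$. Together, they therefore contribute at most $(\alpha/d)P_4P_2\|\phi\|_{\mu,2}$. Summing over at most $\lceil\log_2(2L)\rceil$ lengths and using \eqref{eq:phi}, we obtain
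\[
Y\le1+\chi(Y+1)^2/4.
\]
This excludes the value $Y=3$. Since $Y$ is continuous in $x$ and vanishes at $x_0$, we have $Y<3$ on the whole ball. By \eqref{eq:norms} and \eqref{eq:phi}, $\|q_L-q_0\|\le4(\alpha/d)P_2P_4^2r^2\le4\chi r$. Multiplying by $J_L$ proves \eqref{eq:linear}.

\medskip\noindent\textit{Step 3: the size of $\chi$ for Gaussian weights.}
For a fixed $q\ne0$, the sequence $(J_kq)$ is admissible. Lemma~\ref{lem:log} on a $1/2$-net gives $K\le K_0$ for a constant $K_0$. On an $\eta$-net it gives $\|J_kq\|\ge\exp(-C\sqrt{\log(3/\eta)})$, which exceeds $2K_0\eta$ if $\eta$ is a small enough constant. Then $\|J_kq\|\ge K_0\eta$ on the whole sphere. So, with probability $1-o(1)$, for a constant $C_0$ and for all $k$ and $\nu$,
\begin{equation}\label{eq:good}
\|J_k\|,\ \|J_k^{-1}\|\le C_0\qquad\text{and}\qquad\|v_\nu\|,\ \|w_\nu\|\le3\sqrt d.
\end{equation}
Since $p_k=J_kx_0$, these bounds imply $\|p_k\|\ge1/C_0$.

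Let $\ell=\log(d/r)$ and $\hat v_\nu=J_{k-1}^{-1}v_\nu$. We reveal the neurons one at a time, layer by layer, and apply $(C_5)$ to each of the three sequences
\[
\mu_\nu,\qquad\mu_\nu\hat v_\nu\hat v_\nu^\top,\qquad\mu_\nu Z_\nu Z_\nu^\top.
\]
A term is replaced by zero if $J_{k-1}$, $v_\nu$ or $w_\nu$ violates \eqref{eq:good}. The terms then have norms at most $1/r$, $Cd/r$ and $Cd^2/r$, respectively.

We claim that their conditional means have norm at most $C\ell$. Given the past, $g=\ip{w_\nu}{p_{k-1}}/\|p_{k-1}\|$ is a standard Gaussian. When $J_{k-1}$ satisfies \eqref{eq:good},
\[
\E\big(\mu_\nu(1+g^4)\big)\le\E\Big(\frac{1+g^4}{|g|/C_0+r}\Big)\le C\ell.
\]
As $v_\nu$ is independent of $w_\nu$, this settles the first two sequences. For the third, the scalar product of $Z_\nu$ with a unit vector has the form $w_\nu^\top Hw_\nu-\tr H$, where $H$ is symmetric with Frobenius norm at most $C_0^2$. In an orthonormal basis whose first vector is parallel to $p_{k-1}$, its second moment given $g$ equals
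\[
H_{11}^2(g^2-1)^2+4g^2\sum_{j>1}H_{1j}^2+2\sum_{i,j>1}H_{ij}^2\le C(1+g^4).
\]
This proves the claim.

On $\mathcal E$ and under \eqref{eq:good}, we also have $\|\bar v_\nu-\hat v_\nu\|\le C\alpha\sqrt d\le C$. Hence $P_2^2\le2\|\sum_\nu\mu_\nu\hat v_\nu\hat v_\nu^\top\|+C\sum_\nu\mu_\nu$. Applying $(C_5)$ with $\eta=1/d$, we conclude that, with probability $1-o(1)$,
\[
P_2^2\le C\ell\,(Ld+d/r)\qquad\text{and}\qquad P_4^4\le C\ell\,(Ld+d^2/r).
\]
Therefore $\chi\le C\ell^2\sqrt{(L\alpha r+\alpha)(L\alpha r+\alpha d)}\le C\epsilon_r$, because $\alpha d\le1$ and $L\alpha r\le1$ for large $d$. In particular $\chi\le1/4$ eventually, and Step~2 concludes. \qed

\subsection{Proof of Corollary \ref{cor:local}}

In case $(i)$, we have $\alpha\le1/d$ and $\log(d/r)=O(\log d)$, while $L\alpha r+\alpha$ decays polynomially. Proposition~\ref{prop:cert} applies.

For $(ii)$, repeat the argument of Section~\ref{app:corglobal} with Proposition~\ref{prop:plantlocal} and with $\varepsilon'=\min(\varepsilon,1-\beta-\theta)/20$. For large $d$, we have $\gamma\ge\sqrt n\ge\log L$, $L\alpha\ge(2\gamma)^{11}$ and $r\ge(2\gamma)^8/(L\alpha)$. The failure probability $C/\gamma+3Le^{-d/2}$ tends to zero. \qed

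\subsection{Proof of Proposition \ref{prop:training}}

Let $F_{j,k}$ be the map $h_j\mapsto h_k$ of the initial network, and let $(\tilde h_k)$ be the trajectory in $\tilde F$ of an input $x$ with $\|x\|\le1$. Telescoping gives
\[
\tilde h_k-F_{0,k}(x)=\sum_{j=1}^k\Big(F_{j,k}\big(\tilde h_{j-1}+\alpha\tilde f_j(\tilde h_{j-1})\big)-F_{j,k}\big(\tilde h_{j-1}+\alpha f_j(\tilde h_{j-1})\big)\Big).
\]
On $\mathcal E$, if $\rho(F,\tilde F)\le L^{-\delta}$, then $\|\tilde f_j(h)-f_j(h)\|\le7L^{-\delta}\|h\|$. By Proposition~\ref{prop:truth}, with probability $1-o(1)$,
\[
\|\tilde h_k\|\le K_L+7K_L\alpha L^{-\delta}\sum_{j<k}\|\tilde h_j\|
\]
for all $k$ and all such $x$. The discrete Gr\"onwall inequality gives $\Gain(\tilde F)\le K_L\exp(7K_LL^{1-\beta-\delta})$, which is the first bound.

For the second bound, choose $n$ as in Section~\ref{app:corglobal}, with $\varepsilon'$ decreased if necessary so that $L^{-\delta}\le\gamma^{-4}$. The test now builds $F$, trains it, and accepts if both $\rho(F,\tilde F)\le L^{-\delta}$ and $\mathcal A(\tilde F)<\exp(L^{1-\beta-\varepsilon})$. By Proposition~\ref{prop:plant}$(ii)$, it accepts CLWE samples with probability $o(1)$. By $(A_2)$, the same is true for null samples. For null samples the first condition holds with probability $1-o(1)$, so the second one holds with probability $o(1)$. \qed

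\section{Concentration Inequalities}\label{app:tools}

This appendix states the standard results used above.

\begin{itemize}
\item[$(C_1)$] If $V\in\R^{d\times d}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries, then $\Prob(\|V\|>2+t)\le e^{-dt^2/2}$ for $t\ge0$ \citep{davidson}. In particular, $\E\|V\|^2\le C$.

\item[$(C_2)$] For $\eta\in(0,1)$, the unit sphere of $\R^d$ has an $\eta$-net $\mathcal N$ with at most $(3/\eta)^d$ points. Every linear map $A$ on $\R^d$ satisfies $\|A\|\le(1-\eta)^{-1}\max_{q\in\mathcal N}\|Aq\|$ \citep[Chapter~4]{vershynin}.

\item[$(C_3)$] Let $X_1,\dots,X_N$ be i.i.d., with $|X_1|$ bounded by the absolute value of a product of two standard Gaussians. For $\eta\in(0,1]$, their average deviates from $\E X_1$ by more than $\eta$ with probability at most $2\exp(-cN\eta^2)$. This is Bernstein's inequality \citep[Chapter~2]{vershynin}.

\item[$(C_4)$] If each $Z_k$ is, given the past, a centered Gaussian with variance at most $\varsigma^2$, then
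\[
\Prob\Big(\max_{k\le L}\Big|\sum_{j\le k}Z_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2L\varsigma^2}\Big).
\]
This is the maximal inequality for the usual exponential supermartingale.

\item[$(C_5)$] Let $X_1,\dots,X_N$ be an adapted sequence of positive semidefinite $D\times D$ matrices. Suppose that $\|X_j\|\le R$ and $\|\E_{j-1}X_j\|\le m$ almost surely, where $\E_{j-1}$ is the expectation given the past. Then, with probability at least $1-\eta$,
\[
\Big\|\sum_jX_j\Big\|\le2Nm+3R\log(D/\eta).
\]
\end{itemize}

The last statement follows from the matrix Freedman inequality \citep[Theorem~1.2]{tropp}. That inequality concerns a self-adjoint $D\times D$ matrix martingale whose increments have largest eigenvalue at most $R$, and whose predictable quadratic variation has norm at most $\varsigma^2$. It states that the largest eigenvalue of the martingale reaches $t$ with probability at most $D\exp(-t^2/(2\varsigma^2+2Rt/3))$. We apply it to the increments $X_j-\E_{j-1}X_j$, with $\varsigma^2=NRm$ and $t=Nm+3R\log(D/\eta)$.

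\end{document}
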